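\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\phib}{\boldsymbol{\phi}}
\newcommand{\omegab}{\boldsymbol{\omega}}
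\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\zetab}{\boldsymbol{\zeta}}
\newcommand{\sigmab}{\boldsymbol{\sigma}}
\newcommand{\Gammab}{\boldsymbol{\Gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bfseries Evaluation-Optimal Distribution Regression\\ via Sparsely Evaluated Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution regression predicts a response from a probability distribution that is seen only through a bag of samples. Random Feature Distribution Regression (RaDR) represents $n$ bags of size $N$ by evaluating each of $D$ random features on every instance, at a cost of $nND$ evaluations. Wang, Liu and Ding recently gave sufficient conditions under which this approximation preserves the order of their exact-kernel risk bound. We determine how many evaluations are actually needed. Under their source and capacity conditions, with exponents $c\in(1,2]$ and $b>1$, the one-stage minimax rate $n^{-bc/(bc+1)}$ is attainable uniformly in the instance dimension if and only if $N\gtrsim n^{(b-1)/(bc+1)}$ and the total number of evaluations satisfies $Q\gtrsim n^{1+b/(bc+1)}$. Sufficiency follows from a one-pass method that evaluates a sparse random set of instance--feature pairs. Necessity holds for the Gaussian kernel and for every procedure, including those that choose their frequencies adaptively. More generally, the minimax risk has order $n^{-bc/(bc+1)}+(nN)^{-c/(c+1)}+Q^{-bc/(bc+b+1)}$ under a bag-size condition that is void when $b\le2$ or $c=2$. For $b=c=2$, the budget falls from about $n^{29/5}$ evaluations in the earlier analysis to the optimal $n^{7/5}$.
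\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of learning is usually measured against the number of training examples. When an example is a whole collection of measurements, such as the cells in a tissue sample or the residents of a district, computing its representation is already a substantial task. A scalable method must then decide how much work to spend inside each example.

Distribution regression gives this question a precise setting. Each input is a probability measure observed through a finite bag, and kernel methods represent the measure by its mean embedding. \citet{szabo2016} showed that, with large enough bags, kernel ridge regression attains the minimax rate of \citet{caponnetto2007} for fully observed inputs. \citet{fang2020} removed a logarithm from the bag size, \citet{mucke2021} treated stochastic gradient descent, and \citet{bachoc2025} reduced the bag size by exploiting the near-unbiasedness of empirical embeddings. In all of these methods, comparing two bags takes a number of kernel evaluations quadratic in the bag size.

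Random features \citep{rahimi2007} replace these comparisons by averages of explicit functions. \citet{wld2026} call the resulting method Random Feature Distribution Regression (RaDR) and bound its excess risk under two-stage sampling. They also propose an adaptive variant, A-RaDR, that selects features by a score. For fully observed inputs, the standard feature count is due to \citet{rudi2017}; see \citet{carratino2018} for stochastic gradients and \citet{wang2026} for misspecified models and heavy tails. Lower bounds on the number of kernel matrix entries that an algorithm must read are also known \citep{cesa2015,fernandez2019}.

These random feature analyses evaluate every feature on every input. In distribution regression this is wasteful, because a bag average is only a noisy estimate in the first place. We therefore treat the total number of evaluations as a resource in its own right. The paper makes three contributions.

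\begin{enumerate}
\item In Section~\ref{sec:sparse}, we sharpen the main theorem of \citet{wld2026} for their own estimator. The same bound holds when each instance is passed through a single feature instead of all $D$ (Theorem~\ref{thm:ridge}).
\item In the same section, we introduce \emph{Sparse RaDR} (S-RaDR) and prove our main risk bound (Theorems~\ref{thm:main} and~\ref{thm:budget}). The method attains the one-stage minimax rate with $O(n^{b/(bc+1)})$ evaluations per bag. This is polynomially fewer than the standard guarantee for features drawn from the spectral measure spends on one \emph{fully observed} input.
\item In Section~\ref{sec:lower}, we prove a matching lower bound against all adaptive procedures (Theorem~\ref{thm:lower}). This yields necessary and sufficient conditions for lossless learning (Corollary~\ref{cor:noloss}).
\end{enumerate}

Several of our tools have earlier origins. Subsampling the features computed on each point was used for dataset sketches by \citet{chatalic2022}. Unbiased gradients built from two independent sparse or noisy copies of an input come from \citet{cesa2011a,cesa2011b} and \citet{hazan2012}. Our covariance recursion follows the analysis of averaged least squares in \citet{bach2013} and \citet{dieuleveut2016}. The lower bound adapts the argument of \citet{arias2013} that adaptive measurements must divide a fixed sensing effort among the coordinates. The closest statistical analogue is functional linear regression from discretely observed curves, for which \citet{yan2026} found a sharp phase transition in the number of measurements per curve. Here, in addition, the measurements share finitely many instances and may be chosen adaptively.

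\section{Problem Setup and State-of-the-Art}\label{sec:setup}

This section fixes the model and the measure of cost, and then records what the existing guarantees cost.

\subsection{Notation}

Vectors and matrices are set in bold, $[D]=\{1,\dots,D\}$, and $\eb_r$ is the $r$th coordinate vector. The semidefinite order is $\preceq$, and $A+\lambda$ abbreviates $A+\lambda I$. Norms are Euclidean for vectors, operator norms for operators, and $L^2(\rho_X)$ norms for functions. In our results, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters $b,c,R,\beta,C_y$ of Appendix~\ref{app:assumptions}, unless stated otherwise. They never depend on the kernel or on the instance dimension $d$.

\subsection{Two-stage distribution regression with random features}

The latent pairs $(\PP_i,y_i)_{i=1}^n$ are i.i.d.\ with law $\rho$, where $\PP_i$ is a probability measure on $\R^d$ with marginal law $\rho_X$. Given these pairs, the instances $\xb_{ij}\sim\PP_i$, $j\in[N]$, are independent. The regression function is $f_\rho(\PP)=\E[y\mid\PP]$, and the excess risk of a predictor $f$ is $\Ec(f)=\|f-f_\rho\|^2$.

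The embedding kernel $k$ is shift-invariant with spectral probability measure $\Lambda$. For $\eta=(\omegab,\varphi)$ drawn from $\pi=\Lambda\otimes\mathrm{Unif}[0,2\pi]$, put
\[
\psi(\xb,\eta)=\sqrt2\cos(\omegab^\top\xb+\varphi),
\qquad
z_\eta(\PP)=\int\psi(\xb,\eta)\,d\PP(\xb).
\]
As in \citet{wld2026}, we use the linear distribution kernel
\[
K(\PP,\PP')=\iint k(\xb,\xb')\,d\PP(\xb)\,d\PP'(\xb')=\E_\eta[z_\eta(\PP)z_\eta(\PP')].
\]
The target has source exponent $c\in(1,2]$ relative to $K$, and the effective dimension is $O(\lambda^{-1/b})$ with $b>1$. When the $\PP_i$ are observed exactly, the minimax rate is
\[
\lambda_n^c=n^{-bc/(bc+1)},\qquad\text{where }\lambda_n=n^{-b/(bc+1)}.
\]

Draw $\eta_1,\dots,\eta_D$ i.i.d.\ from $\pi$, independently of the data, and define
\[
\phib(\xb)=D^{-1/2}\big(\psi(\xb,\eta_r)\big)_{r\in[D]},
\qquad
\mub_\PP=\int\phib\,d\PP.
\]
RaDR fits a predictor $\PP\mapsto\wb^\top\mub_\PP$ by ridge regression on the bag averages $N^{-1}\sum_j\phib(\xb_{ij})$.

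\subsection{The evaluation budget}

\begin{definition}\label{def:budget}
A \emph{procedure with budget $Q$} knows the kernel, observes all responses, and may be randomized. It accesses the instances through at most $Q$ queries. A query specifies $i\in[n]$, $j\in[N]$ and an arbitrary $\eta\in\R^d\times[0,2\pi]$, and it returns $\psi(\xb_{ij},\eta)$. Each query may depend on the responses and on all earlier answers. The output may be any predictor.
\end{definition}

RaDR has budget $nND$. A-RaDR with a pool of $M_0$ candidates has budget $nNM_0$, whichever score it computes from the pool. We study the minimax risk
\[
\mathfrak M(n,N,Q)=\sup_{d,\,k}\ \inf_{\widehat f}\ \sup_{\rho}\ \E\,\Ec(\widehat f),
\]
where $\widehat f$ ranges over procedures with budget $Q$, and $k$ and $\rho$ satisfy the assumptions of Appendix~\ref{app:assumptions} with fixed parameters.

\subsection{The cost of existing guarantees}

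For $\lambda\le1$, fixed confidence and large $D$, Theorem~2 of \citet{wld2026} bounds the excess risk of RaDR by a constant multiple of
\begin{equation}\label{eq:old}
B_{\mathrm{1s}}(n,\lambda)+\frac{\log n}{N\lambda^4}+\frac{\log D}{D\lambda^4},
\end{equation}
where $B_{\mathrm{1s}}$ is a one-stage bound. The result assumes a compact domain and a finite second spectral moment, and its constant grows with $d$. To give the rate $\lambda_n^c$, it needs both $N$ and $D$ of order at least $\lambda_n^{-(c+4)}$. The exact-kernel bounds of \citet{szabo2016}, \citet{fang2020} and \citet{mucke2021} need $N\gtrsim\lambda_n^{-(c+1)}$. The sharper analysis of \citet{bachoc2025} concerns a Gaussian distribution kernel and also uses the exact Gram matrix.

If the population averages $z_\eta(\PP_i)$ were available exactly, Theorem~2 of \citet{rudi2017} would apply with $D\asymp\lambda_n^{-\theta}\log n$, where
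\[
\theta=1+\frac{c-1}{b}\in(1,c).
\]
\citet{wang2026} uses the same count. Table~\ref{tab:cost} compares these requirements with ours.

\begin{table}[h]
\centering\small
\caption{Resources that guarantee the rate $n^{-bc/(bc+1)}$. Logarithms are omitted from the first three rows. The first row counts kernel evaluations, and the third counts exact population averages.}
\label{tab:cost}
\vspace{6pt}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Guarantee & Bag size & Evaluations per bag & Total, $b=c=2$\\
\hline
\citet{szabo2016} & $\lambda_n^{-(c+1)}$ & $n\lambda_n^{-2(c+1)}$ & $n^{22/5}$\\
\citet{wld2026} & $\lambda_n^{-(c+4)}$ & $\lambda_n^{-2(c+4)}$ & $n^{29/5}$\\
\citet{rudi2017} & $\infty$ & $\lambda_n^{-\theta}$ & $n^{8/5}$\\
Theorem~\ref{thm:ridge} & $\lambda_n^{-\max\{\theta,(c+1)/2\}}$ & $\lambda_n^{-\max\{\theta,(c+1)/2\}}$ & $n^{8/5}$\\
Corollary~\ref{cor:noloss} (optimal) & $\lambda_n^{-(1-1/b)}$ & $\lambda_n^{-1}$ & $n^{7/5}$\\
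\hline
\end{tabular}
\end{table}

\section{Sparse Random Feature Distribution Regression}\label{sec:sparse}

We describe two ways of skipping evaluations, discuss their cost, and then state their risk bounds. The proofs are in Appendix~\ref{app:technical}.

\subsection{Block evaluation for kernel ridge regression}

Let $J$ divide both $N$ and $D$. Split each bag into $J$ equal blocks and the features into $J$ equal groups. For a feature $r$ in group $g$, let $[\ub_i]_r$ be the average of $D^{-1/2}\psi(\xb_{ij},\eta_r)$ over block $g$ of bag $i$. Define
\begin{equation}\label{eq:ridge}
\widehat f_J(\PP)=\widehat\wb^\top\mub_\PP,
\qquad
\widehat\wb=\Big(\frac1n\sum_{i=1}^n\ub_i\ub_i^\top+\lambda\Big)^{-1}\frac1n\sum_{i=1}^ny_i\ub_i .
\end{equation}
The choice $J=1$ is exactly RaDR, while $J=D$ computes one cosine per instance. Increasing $J$ makes each coordinate noisier, but it also makes the noise independent across groups. As a result, the conditional covariance of $\ub_i$ has norm at most $2/N$ for every $J$.

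\subsection{The S-RaDR algorithm}

With still fewer evaluations, the noise in $\ub_i$ biases the matrix in \eqref{eq:ridge}. We avoid this bias by using two halves of each bag. Let $N\ge2$ and $M=\lfloor N/2\rfloor$. Given instances $\xb_1,\dots,\xb_M$, draw $q$ independent uniform pairs $(j_l,r_l)\in[M]\times[D]$ and form the \emph{sparse embedding}
\begin{equation}\label{eq:sparse}
\ub=\frac{\sqrt D}{q}\sum_{l=1}^q\psi(\xb_{j_l},\eta_{r_l})\,\eb_{r_l}.
\end{equation}
Algorithm~\ref{alg:sradr} uses one such embedding to compute a residual and another to give the direction of the update.

\begin{algorithm}[h]
\caption{Sparse Random Feature Distribution Regression}\label{alg:sradr}
\begin{algorithmic}[1]
\REQUIRE Number $m\le n$ of bags to use; feature count $D$; sparsity $q\ge1$; $\lambda>0$.
\STATE Draw $\eta_1,\dots,\eta_D$ i.i.d.\ from $\pi$. Set $\wb_0=0$ and $\gamma=1/(m\lambda)$.
\FOR{$t=1,\dots,m$}
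\STATE Using fresh indices in \eqref{eq:sparse}, form $\ub_t$ from the first $M$ instances of bag $t$ and $\vb_t$ from the next $M$ instances.
\STATE Set $r_t=y_t-\vb_t^\top\wb_{t-1}$ and $\wb_t=\wb_{t-1}+\gamma r_t\ub_t$.
\ENDFOR
\RETURN $\widehat f_{\mathrm S}(\PP)=\bar\wb^\top\mub_\PP$, where $\bar\wb=m^{-1}\sum_{t=1}^m\wb_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Computation and scalability}

The block estimator uses $nND/J$ evaluations, followed by the same linear solve as RaDR. S-RaDR uses $2mq$ evaluations and no linear solve. Since
\[
\bar\wb=\gamma\sum_{t=1}^m\frac{m-t+1}{m}\,r_t\ub_t,
\]
both the iterate and its average can be updated in $O(q)$ operations per bag. After the features are drawn, training takes $O((mq+D)d)$ arithmetic operations. The evaluation budget therefore governs the running time as well.

\subsection{Risk analysis}

We begin with the ridge estimator, for which the comparison with \eqref{eq:old} is direct.

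\begin{theorem}\label{thm:ridge}
Suppose Assumptions~\ref{ass:bounded} and~\ref{ass:source} hold. Let $\lambda\in(0,1]$, let $D$ be even with $\lambda D\ge4$, and let $n\lambda\ge48\log(nD)$. Then, for every common divisor $J$ of $N$ and $D$,
\[
\E\,\Ec(\widehat f_J)\lesssim
\lambda^c+\frac{1}{n\lambda^{1/b}}+\frac{1}{N^2\lambda}+\frac{\lambda^{c-\theta}}{D}.
\]
\end{theorem}

The first two terms form the one-stage bound. The finite-bag term of \eqref{eq:old} becomes $1/(N^2\lambda)$, and the feature term becomes smaller than $1/D$. The bound does not involve $J$, so all but a fraction $1/D$ of the evaluations made by RaDR can be dropped without weakening it. Our main bound goes further and allows fewer evaluations per bag than there are features.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:bounded} and~\ref{ass:source} hold. Let $N\ge2$ and $\lambda\in(0,1]$, let $D$ be even with $\lambda D\ge4$, and suppose that
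\begin{equation}\label{eq:stable}
m\lambda\ \ge\ 144\left[\Big(1+\frac1{q\lambda}\Big)\Big(1+\frac Dq\Big)+\frac1{N\lambda}\right].
\end{equation}
Then
\begin{equation}\label{eq:main}
\E\,\Ec(\widehat f_{\mathrm S})\lesssim
\lambda^c+\frac{1}{m\lambda^{1/b}}+\frac{1}{mN\lambda}
+\frac{1}{mq\lambda^{1+1/b}}+\frac{\lambda^{c-\theta}}{D}.
\end{equation}
\end{theorem}

The third term comes from finite bags, the fourth from sparse evaluation, and the fifth from using finitely many features. The fourth term does not depend on $D$. Sparse evaluation adds noise in all $D$ coordinates, but only about $\lambda^{-1/b}$ directions affect prediction. Condition \eqref{eq:stable} prevents the noise in the other directions from building up through the residuals.

\begin{remark}
Markov's inequality gives the same orders at any fixed confidence. For confidence $1-\delta$, run an odd number $s\ge32\log(1/\delta)$ of independent copies on disjoint groups of bags, and take their pointwise median. Suppose each copy has expected excess risk at most $\varepsilon$, and call a copy good if its excess risk is at most $8\varepsilon$. By the Markov and Hoeffding inequalities, at least $3s/4$ copies are good with probability at least $1-e^{-s/32}$. At each $\PP$, at least $s/4$ good copies are then as far from $f_\rho(\PP)$ as the median is. Summing over the good copies and integrating shows that the median has excess risk at most $32\varepsilon$.
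\end{remark}

We now tune the algorithm to a total budget $Q$. Define
\[
\lambda_*=\max\big\{n^{-b/(bc+1)},\ (nN)^{-1/(c+1)},\ Q^{-b/(bc+b+1)}\big\},
\qquad
\kappa=\frac{(b-1)(2-c)-1}{b}.
\]

\begin{theorem}\label{thm:budget}
Suppose Assumptions~\ref{ass:bounded} and~\ref{ass:source} hold, and fix $c_0\in(0,1]$. Let $n,Q\ge1$ and $N\ge2$ satisfy
\begin{equation}\label{eq:range}
N\ge c_0\lambda_*^{-\kappa}.
\end{equation}
Then a tuned S-RaDR estimator, replaced by the zero predictor when $\lambda_*$ exceeds a constant, uses at most $Q$ evaluations and satisfies
\[
\E\,\Ec(\widehat f_{\mathrm S})\lesssim n^{-bc/(bc+1)}+(nN)^{-c/(c+1)}+Q^{-bc/(bc+b+1)},
\]
with a constant that may also depend on $c_0$. It uses $O(\lambda_*^{-\theta})$ features and $O(Qd)$ arithmetic operations.
\end{theorem}

Condition \eqref{eq:range} always holds if $(b-1)(2-c)\le1$, and in particular if $b\le2$ or $c=2$. For all other exponents it holds whenever $N\ge c_0n^{(b-1)/(bc+1)}$, because $\kappa\le1-1/b$ and $\lambda_n\le\lambda_*\le1$.

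\section{Limits of Adaptive Feature Evaluation}\label{sec:lower}

S-RaDR chooses its queries without looking at the data. Leverage score sampling can reduce the number of features \citep{rudi2017}, so one might expect adaptivity to reduce the number of evaluations too. In the worst case it gains at most a constant factor.

\subsection{A lower bound for all procedures}

\begin{theorem}\label{thm:lower}
Let $b>1$, $c\in(1,2]$, $R,C_y>0$ and $\beta\ge3$. For all positive integers $n,N,Q$,
\[
\mathfrak M(n,N,Q)\gtrsim n^{-bc/(bc+1)}+(nN)^{-c/(c+1)}+Q^{-bc/(bc+b+1)}.
\]
The bound already holds for the Gaussian kernel $k(\xb,\xb')=e^{-\|\xb-\xb'\|^2/2}$ on a compact cube of dimension $d\asymp\lambda_*^{-1/b}$, even if each query returns the projection $\omegab^\top\xb_{ij}$ itself.
\end{theorem}

The hard problems thus satisfy all the distributional and kernel assumptions of \citet{wld2026}. Together, Theorems~\ref{thm:budget} and~\ref{thm:lower} determine $\mathfrak M(n,N,Q)$ up to constants under \eqref{eq:range}.

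\subsection{The exact no-loss regime}

Condition \eqref{eq:range} is implied by the bag size that the one-stage rate requires in any case. The no-loss regime is therefore determined for all exponents.

\begin{corollary}\label{cor:noloss}
Fix parameters as in Theorem~\ref{thm:lower}, and let $N_n\ge2$ and $Q_n\ge1$ be integer sequences. Then $\mathfrak M(n,N_n,Q_n)=O(n^{-bc/(bc+1)})$ if and only if
\[
N_n=\Omega\big(n^{(b-1)/(bc+1)}\big)
\qquad\text{and}\qquad
Q_n=\Omega\big(n^{1+b/(bc+1)}\big).
\]
S-RaDR meets both thresholds simultaneously, in $O(d\,n^{1+b/(bc+1)})$ arithmetic operations.
\end{corollary}

At these thresholds $q\asymp\lambda_n^{-1}$ and $D\asymp\lambda_n^{-\theta}$ with $\theta>1$. On any given bag, most features are never evaluated.

\section{Discussion and Conclusion}\label{sec:discussion}

We have identified the number of random feature evaluations needed to attain the one-stage minimax rate in distribution regression, without logarithmic factors. A nonadaptive one-pass method achieves this budget at the smallest possible bag size. Its guarantee needs neither a compact domain nor a spectral moment.

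The results have three limits. First, optimality is meant uniformly in the dimension. The upper bounds hold for every $d$, but the lower bound lets $d$ grow. Some growth is unavoidable in Definition~\ref{def:budget}, since $d$ exact evaluations at low frequencies recover an instance in a bounded domain. Second, we do not prove that the lower bound is attained when $(b-1)(2-c)>1$ and the bags are too small for \eqref{eq:range}. This case lies outside the no-loss regime. Third, the tuning uses $b$ and $c$, and the analysis covers the squared loss with a linear distribution kernel. Adaptation to unknown exponents and nonlinear distribution kernels are natural next steps.

\appendix
\section{Technical Details}\label{app:technical}

\subsection{Assumptions and auxiliary objects}\label{app:assumptions}

\begin{assumption}\label{ass:bounded}
The kernel $k$ is continuous, real-valued, positive definite and shift-invariant on $\R^d$, with $k(\xb,\xb)=1$. The response satisfies $|y|\le C_y$ almost surely.
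\end{assumption}

Let $L=\E_\eta[z_\eta\otimes z_\eta]$ be the integral operator of $K$ on $L^2(\rho_X)$. We have $\|z_\eta\|^2\le2$ and $\|L\|\le\tr L=\E K(\PP,\PP)\le1$.

\begin{assumption}\label{ass:source}
For some $c\in(1,2]$, $b>1$ and $R,\beta>0$, we have $f_\rho=L^{c/2}g$ with $\|g\|^2\le R$, and $\Nc(\lambda):=\tr\{L(L+\lambda)^{-1}\}\le\beta\lambda^{-1/b}$ for all $\lambda>0$.
\end{assumption}

This is Assumption~3 of \citet{wld2026}, written in $L^2(\rho_X)$. Indeed, if $\iota$ is the inclusion of the RKHS of $K$ into $L^2(\rho_X)$, then their covariance operator is $\iota^*\iota$ and $L=\iota\iota^*$. The polar decomposition of $\iota$ identifies the two formulations.

Given the features, define $S:\R^D\to L^2(\rho_X)$ by $(S\wb)(\PP)=\wb^\top\mub_\PP$, and put
\[
\Cb=S^*S=\E[\mub_\PP\mub_\PP^\top],\qquad
L_D=SS^*=\frac1D\sum_{r=1}^Dz_{\eta_r}\otimes z_{\eta_r},\qquad
\gb=S^*f_\rho=\E[y\mub_\PP].
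\]
Since $\|\phib(\xb)\|^2\le2$, we have $\|\mub_\PP\|^2\le2$ and $\|\Cb\|\le2$. The features enter our bounds only through
\[
\wb_\lambda=(\Cb+\lambda)^{-1}\gb,\qquad
\Nc_D=\tr\{\Cb(\Cb+\lambda)^{-1}\}=\tr\{L_D(L_D+\lambda)^{-1}\},
\]
\[
B_D=\|f_\rho-S\wb_\lambda\|^2=\|\lambda(L_D+\lambda)^{-1}f_\rho\|^2 .
\]

\subsection{Random feature approximation}

This subsection gives a version in expectation of the feature bounds of \citet{rudi2017}. Throughout, $D$ is even and $\lambda D\ge4$. Let $A_1$ and $A_2$ be the averages of $z_{\eta_r}\otimes z_{\eta_r}$ over the first and second halves of the features. They are independent with mean $L$, and $L_D=(A_1+A_2)/2$. Hence
\begin{equation}\label{eq:halves}
(L_D+\lambda)^{-1}\preceq2(A_i+\lambda)^{-1},\qquad i=1,2.
\end{equation}

\begin{lemma}\label{lem:resolvent}
For $i=1,2$, we have $(L+\lambda)^{-1}\preceq\E(A_i+\lambda)^{-1}\preceq2(L+\lambda)^{-1}$.
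\end{lemma}

\begin{proof}
Fix $f\in L^2(\rho_X)$, and let $h=(L+\lambda)^{-1}f$ and $\Delta=(L-A_i)h$. Then $f=(A_i+\lambda)h+\Delta$, so
\[
\langle f,(A_i+\lambda)^{-1}f\rangle
=\langle h,(A_i+\lambda)h\rangle+2\langle h,\Delta\rangle+\langle\Delta,(A_i+\lambda)^{-1}\Delta\rangle .
\]
The first term has mean $\langle f,(L+\lambda)^{-1}f\rangle$, and the second has mean zero. The third is nonnegative, with mean at most
\[
\frac{\E\|\Delta\|^2}{\lambda}
\le\frac{2}{\lambda D}\E\big[\|z_\eta\|^2\langle z_\eta,h\rangle^2\big]
\le\frac4{\lambda D}\langle h,Lh\rangle
\le\langle f,(L+\lambda)^{-1}f\rangle .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:features}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:source},
\[
\E\Nc_D\le2\Nc(\lambda),\qquad
\E\|\wb_\lambda\|^2\le4R,\qquad
\E\big[\|\wb_\lambda\|^2\Nc_D\big]\le8R\,\Nc(\lambda),
\]
and
\[
\E B_D\le2R\lambda^c+128R\beta^{c-1}\frac{\lambda^{c-\theta}}{D}.
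\]
\end{lemma}

\begin{proof}
Let $\nu_i=\tr\{A_i(A_i+\lambda)^{-1}\}$ and $U_i=2\langle f_\rho,(A_i+\lambda)^{-1}f_\rho\rangle$. Since $A_i(A_i+\lambda)^{-1}=I-\lambda(A_i+\lambda)^{-1}$, the lower bound in Lemma~\ref{lem:resolvent}, summed over an orthonormal basis, gives $\E\nu_i\le\Nc(\lambda)$. The upper bound gives $\E U_i\le4\langle g,L^c(L+\lambda)^{-1}g\rangle\le4R$. By \eqref{eq:halves}, $\Nc_D\le\nu_1+\nu_2$ and
\[
\|\wb_\lambda\|^2=\langle f_\rho,L_D(L_D+\lambda)^{-2}f_\rho\rangle\le\min\{U_1,U_2\}.
\]
Thus $\|\wb_\lambda\|^2\Nc_D\le U_2\nu_1+U_1\nu_2$, and each product has independent factors. This proves the first three claims.

For the last claim, let $h=(L+\lambda)^{-1}f_\rho$ and $\Delta_i=(L-A_i)h$. Then
\[
\lambda(L_D+\lambda)^{-1}f_\rho=\lambda h+\tfrac12\lambda(L_D+\lambda)^{-1}(\Delta_1+\Delta_2),
\]
and $\|\lambda h\|^2\le R\lambda^c$ because $c\le2$. By symmetry, $\E B_D\le2R\lambda^c+2\E\|\lambda(L_D+\lambda)^{-1}\Delta_1\|^2$. Put $\ell(\eta)=\|(L+\lambda)^{-1/2}z_\eta\|^2$. Since $\Delta_1$ is independent of $A_2$, \eqref{eq:halves} and Lemma~\ref{lem:resolvent} yield
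\begin{align*}
\E\|\lambda(L_D+\lambda)^{-1}\Delta_1\|^2
&\le2\lambda\,\E\langle\Delta_1,(A_2+\lambda)^{-1}\Delta_1\rangle\\
&\le4\lambda\,\E\|(L+\lambda)^{-1/2}\Delta_1\|^2
\le\frac{8\lambda}{D}\,\E\big[\ell(\eta)\langle z_\eta,h\rangle^2\big].
\end{align*}
Let $\tau=\beta\lambda^{1-1/b}$. Write $h=h_1+h_2$, where $h_1$ is the projection of $h$ onto the eigenspaces of $L$ with eigenvalue at least $\tau$. The source condition gives $\|h_1\|^2\le R\tau^{c-2}$ and $\langle h_2,Lh_2\rangle\le R\tau^{c-1}$. Moreover, $\E\ell=\Nc(\lambda)\le\tau/\lambda$ and $\ell\le2/\lambda$. Therefore
\[
\E\big[\ell(\eta)\langle z_\eta,h\rangle^2\big]
\le4\|h_1\|^2\,\E\ell+\frac4\lambda\langle h_2,Lh_2\rangle
\le\frac{8R\tau^{c-1}}{\lambda}.
\]
The claim follows from $(c-1)(1-1/b)=c-\theta$.
\end{proof}

\subsection{Proof of the ridge bound (Theorem~\ref{thm:ridge})}

We use the matrix Chernoff inequality \citep[Theorem~1.1]{tropp2012} in the following form. If $\Xb_i$ are independent positive semidefinite $D\times D$ matrices with $\|\Xb_i\|\le B$ and $\sum_i\E\Xb_i=\Ib$, then $\sum_i\Xb_i\succeq\Ib/2$ with probability at least $1-De^{-1/(8B)}$.

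\begin{proof}
Condition on the features. We have $\|\ub_i\|^2\le2$ and $\E[\ub_i\mid\PP_i]=\mub_{\PP_i}$. Given $\PP_i$, the covariance of $\ub_i$ is block diagonal, and each block has trace at most $(2/J)/(N/J)=2/N$. Hence
\[
\E[\ub_i\ub_i^\top]=\Cb+\Vb,\qquad0\preceq\Vb\preceq\frac2N\Ib .
\]
Let $\Hb=\Cb+\Vb+\lambda$ and $\widehat\Hb=n^{-1}\sum_i\ub_i\ub_i^\top+\lambda$. Apply the Chernoff inequality to $\Xb_i=n^{-1}\Hb^{-1/2}(\ub_i\ub_i^\top+\lambda)\Hb^{-1/2}$ with $B=3/(n\lambda)$. It shows that the event $\Omega=\{\Cb+\lambda\preceq2\widehat\Hb\}$ fails with probability at most $De^{-n\lambda/24}\le1/(n^2D)$. Comparing the ridge objective with its value at zero gives $\|\widehat\wb\|^2\le C_y^2/\lambda$, so $\Ec(\widehat f_J)\le6C_y^2/\lambda$ always. The complement of $\Omega$ therefore contributes at most $2C_y^2/n$.

Let $\varepsilon_i=y_i-f_\rho(\PP_i)$ and $s_i=f_\rho(\PP_i)-\ub_i^\top\wb_\lambda$. Then
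\[
\widehat\wb-\wb_\lambda=\widehat\Hb^{-1}(\zetab_1+\zetab_2),\qquad
\zetab_1=\frac1n\sum_i\varepsilon_i\ub_i,\qquad
\zetab_2=\frac1n\sum_is_i\ub_i-\lambda\wb_\lambda .
\]
Given all $(\PP_i,\ub_i)$, the $\varepsilon_i$ are independent and centered, with variance at most $C_y^2$. On $\Omega$, the conditional mean of $\|\Cb^{1/2}\widehat\Hb^{-1}\zetab_1\|^2$ is thus at most $C_y^2\tr(\Cb\widehat\Hb^{-1})/n\le2C_y^2\Nc_D/n$. On $\Omega$ we also have $\|\Cb^{1/2}\widehat\Hb^{-1}\zetab_2\|^2\le2\|\zetab_2\|^2/\lambda$. Since $\E\zetab_2=-\Vb\wb_\lambda$ and $\E s_i^2=B_D+\wb_\lambda^\top\Vb\wb_\lambda$,
\[
\E\|\zetab_2\|^2\le\frac{4\|\wb_\lambda\|^2}{N^2}+\frac2n\Big(B_D+\frac{2\|\wb_\lambda\|^2}{N}\Big).
\]
Because $n\lambda\ge1$, we have $1/(nN\lambda)\le1/(N^2\lambda)+1/n$. The conditional expected excess risk is therefore at most a constant times
\[
B_D+\frac{\Nc_D+1}{n}+\|\wb_\lambda\|^2\Big(\frac1{N^2\lambda}+\frac1n\Big).
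\]
Averaging over the features with Lemma~\ref{lem:features} completes the proof.
\end{proof}

\subsection{Sparse embeddings and stability}

All expectations in this subsection are conditional on the features. Define
\[
\Wb_\PP=\int\phib\phib^\top d\PP,\qquad
\Gammab_\PP=\mub_\PP\mub_\PP^\top+\frac{\Wb_\PP}{M}+\frac2q\Ib,\qquad
\Gammab=\E\Gammab_\PP=\Cb+\frac{\Wb}{M}+\frac2q\Ib,
\]
where $\Wb=\E\Wb_\PP$. Since $\tr\Wb_\PP\le2$,
\begin{equation}\label{eq:Gamma}
\tr\Wb\le2,\qquad\|\Gammab_\PP\|\le6,\qquad\tr\Gammab_\PP\le4(1+D/q).
\end{equation}

\begin{lemma}\label{lem:sparse}
If the instances in \eqref{eq:sparse} are i.i.d.\ from $\PP$, then $\E\ub=\mub_\PP$ and $\E[\ub\ub^\top]\preceq\Gammab_\PP$.
\end{lemma}

\begin{proof}
Given the instances, $\ub$ is the average of $q$ independent copies of $\sqrt D\,\psi(\xb_j,\eta_r)\eb_r$. This vector has mean $\widehat\mub=M^{-1}\sum_j\phib(\xb_j)$ and second moment $M^{-1}\sum_{j,r}\psi(\xb_j,\eta_r)^2\eb_r\eb_r^\top\preceq2\Ib$. The conditional second moment of $\ub$ is thus at most $\widehat\mub\widehat\mub^\top+(2/q)\Ib$. Finally, $\E\widehat\mub=\mub_\PP$ and $\Cov(\widehat\mub)\preceq\Wb_\PP/M$.
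\end{proof}

Given $\PP_t$, the variables $y_t,\ub_t,\vb_t$ are independent, and step $t$ uses data independent of $\wb_{t-1}$. By Lemma~\ref{lem:sparse}, the vectors
\[
\zetab_t=r_t\ub_t-(\gb-\Cb\wb_{t-1})
\]
are therefore martingale differences, and $\wb_t=(\Ib-\gamma\Cb)\wb_{t-1}+\gamma\gb+\gamma\zetab_t$. With $\Gb_t=\gamma\sum_{j=0}^{t-1}(\Ib-\gamma\Cb)^j$, this recursion gives
\begin{equation}\label{eq:recursion}
\ab_t:=\E\wb_t=\Gb_t\gb,\qquad
\wb_t-\ab_t=\gamma\sum_{i=1}^t(\Ib-\gamma\Cb)^{t-i}\zetab_i .
\end{equation}
Condition \eqref{eq:stable} implies $\gamma\|\Cb\|\le1$. For $0\le s\le\|\Cb\|$ and $t\le m$,
\begin{equation}\label{eq:filter}
0\le\gamma\sum_{j=0}^{t-1}(1-\gamma s)^j\le\min\Big\{\frac1\lambda,\frac1s\Big\}\le\frac2{s+\lambda}.
\end{equation}
In particular, $\|\ab_t\|\le2\|\wb_\lambda\|$. The norm of $\wb_t$ itself may be large. The next lemma shows that the residuals nevertheless stay bounded in mean square.

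\begin{lemma}\label{lem:stable}
Assume \eqref{eq:stable}, and let $V=4C_y^2+96\|\wb_\lambda\|^2$. For every $t\in[m]$,
\[
\E[r_t^2\mid\PP_t]\le V\quad\text{almost surely},\qquad
\E[\zetab_t\zetab_t^\top]\preceq V\Gammab .
\]
\end{lemma}

\begin{proof}
Given $\PP_t$, the vector $\ub_t$ is independent of $r_t$. The first claim at time $t$ thus implies the second, since
\[
\E[\zetab_t\zetab_t^\top]\preceq\E[r_t^2\ub_t\ub_t^\top]\preceq V\,\E\Gammab_{\PP_t}.
\]
We prove the first claim by induction. Let $0\le t<m$, and suppose both claims hold up to time $t$. By \eqref{eq:recursion} and the orthogonality of martingale differences,
\[
\Cov(\wb_t)\preceq V\gamma^2\sum_{j=0}^{t-1}(\Ib-\gamma\Cb)^j\,\Gammab\,(\Ib-\gamma\Cb)^j .
\]
We treat the three parts of $\Gammab$ separately. The part $\Cb$ contributes at most $V\gamma\Ib$, because $\gamma^2s\sum_j(1-\gamma s)^{2j}\le\gamma$. The part $(2/q)\Ib$ contributes at most $V(2\gamma^2m/q)\Ib$. The part $\Wb/M$ contributes $V\Zb_t$, where $\Zb_t\succeq0$ and $\tr\Zb_t\le2\gamma^2m/M$. Using \eqref{eq:Gamma}, $M\ge N/3$ and \eqref{eq:stable}, we obtain for every $\PP$
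\begin{align*}
\tr\{\Gammab_\PP\Cov(\wb_t)\}
&\le V\Big[\Big(\gamma+\frac{2\gamma^2m}{q}\Big)\tr\Gammab_\PP+\|\Gammab_\PP\|\tr\Zb_t\Big]\\
&\le\frac{V}{m\lambda}\Big[8\Big(1+\frac1{q\lambda}\Big)\Big(1+\frac Dq\Big)+\frac{36}{N\lambda}\Big]\le\frac V4 .
\end{align*}
Since $\wb_t$ is independent of $(\PP_{t+1},\vb_{t+1})$, Lemma~\ref{lem:sparse} now gives
\begin{align*}
\E[r_{t+1}^2\mid\PP_{t+1}=\PP]
&\le2C_y^2+2\ab_t^\top\Gammab_\PP\ab_t+2\tr\{\Gammab_\PP\Cov(\wb_t)\}\\
&\le2C_y^2+48\|\wb_\lambda\|^2+V/2=V.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of the S-RaDR risk bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the features, and let $\bar\ab=\E\bar\wb$. The conditional expected excess risk is
\[
\|f_\rho-S\bar\ab\|^2+\tr\{\Cb\Cov(\bar\wb)\}.
\]
The mean recursion gives $f_\rho-S\ab_t=(I-\gamma L_D)^tf_\rho$. By \eqref{eq:filter}, $m^{-1}\sum_{t=1}^m(1-\gamma s)^t\le2\lambda/(s+\lambda)$ on the spectrum of $L_D$. The first term is therefore at most $4B_D$.

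For the second term, \eqref{eq:recursion} gives $\bar\wb-\bar\ab=m^{-1}\sum_{i=1}^m\Gb_{m-i+1}\zetab_i$. By \eqref{eq:filter}, $\Gb_t\Cb\Gb_t\preceq4\Cb(\Cb+\lambda)^{-2}$. Lemma~\ref{lem:stable} and the bound $\|\Cb(\Cb+\lambda)^{-2}\|\le1/(4\lambda)$ then imply
\[
\tr\{\Cb\Cov(\bar\wb)\}
\le\frac{4V}{m}\tr\{\Cb(\Cb+\lambda)^{-2}\Gammab\}
\le\frac{4V}{m}\Big(\Nc_D+\frac1{2M\lambda}+\frac{2\Nc_D}{q\lambda}\Big).
\]
We now average over the features. Lemma~\ref{lem:features} gives $\E V\lesssim1$, $\E[V\Nc_D]\lesssim\lambda^{-1/b}$ and $\E B_D\lesssim\lambda^c+\lambda^{c-\theta}/D$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The claimed rate has order $\lambda_*^c$. By definition,
\[
n\ge\lambda_*^{-c-1/b},\qquad nN\ge\lambda_*^{-c-1},\qquad Q\ge\lambda_*^{-c-1-1/b}.
\]
Let $A\ge2$ be a constant to be chosen. If $\lambda_*>\min\{1/A,4^{-b}\}$, the zero predictor has excess risk at most $C_y^2\lesssim\lambda_*^c$. Otherwise, put $N_0=\min\{N,\lambda_*^{-(1-1/b)}\}\ge1$ and choose
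\[
\lambda=A\lambda_*,\qquad
m=\Big\lceil\frac{\lambda_*^{-c-1}}{N_0}\Big\rceil,\qquad
q=\Big\lfloor\frac{N_0\lambda_*^{-1/b}}{4}\Big\rfloor,\qquad
D=2\lceil\lambda_*^{-\theta}\rceil .
\]
Then $m\le n$, $q\ge1$, $\lambda\le1$ and $\lambda D\ge4$. Moreover,
\begin{equation}\label{eq:tuning}
m\ge\lambda_*^{-c-1/b},\qquad
mN\ge\lambda_*^{-c-1},\qquad
\tfrac18\lambda_*^{-c-1-1/b}\le mq\le\tfrac12\lambda_*^{-c-1-1/b}.
\end{equation}
In particular, $2mq\le Q$ and $D\lesssim Q$.

Dividing the bracket in \eqref{eq:stable} by $m\lambda$ produces five terms. With $\lambda_*$ in place of $\lambda$, they satisfy
\[
\frac1{m\lambda_*}\le\lambda_*^{c-1+1/b},\qquad
\frac1{mq\lambda_*^2}\lesssim\lambda_*^{c-1+1/b},\qquad
\frac1{mN\lambda_*^2}\le\lambda_*^{c-1},
\]
\[
\frac D{mq\lambda_*}\lesssim\lambda_*^{c-\theta+1/b},\qquad
\frac D{mq^2\lambda_*^2}\lesssim\frac{\lambda_*^{c-1-\theta+2/b}}{N_0}=\frac{\lambda_*^{-\kappa}}{N_0},
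\]
with absolute constants. The first four are bounded. The last is $O(1/c_0)$ by \eqref{eq:range} and $\kappa\le1-1/b$. Replacing $\lambda_*$ by $\lambda$ divides each term by at least $A$, so \eqref{eq:stable} holds once $A$ is a sufficiently large multiple of $1/c_0$. By \eqref{eq:tuning} and the choice of $D$, every term in \eqref{eq:main} is then $O(\lambda_*^c)$.
\end{proof}

\subsection{A family of hard problems}

Let $d\ge2$ and $k(\xb,\xb')=e^{-\|\xb-\xb'\|^2/2}$. Set
\[
a=d^{-b/2},\qquad
\epsilon=\min\Big\{\frac1{16},\frac{\sqrt R}{30C_y}\Big\},\qquad
\alpha=\epsilon\,d^{-(bc+1)/2}.
\]
Draw $\xib$ uniformly from $\{\pm1\}^d$, and let $\PP_{\xib}$ be the Gaussian law with mean $a\xib$ and covariance $\Ib/d$. For $\sigmab\in\{\pm1\}^d$, define the law $\rho_{\sigmab}$ of $(\PP_{\xib},y)$ by
\[
\Pr(y=sC_y\mid\xib)=\frac{1+s\alpha\,\sigmab^\top\xib}{2},\qquad s\in\{\pm1\}.
\]
This is a valid law because $|\alpha\sigmab^\top\xib|\le\alpha d\le1/4$. Its regression function is $f_{\sigmab}(\PP_{\xib})=C_y\alpha\,\sigmab^\top\xib$. Let $\rho_{\sigmab}^{(T)}$ be the same model with every $\PP_{\xib}$ conditioned on the cube $[-T,T]^d$. The conditioned laws are distinct, so in both models we identify functions of the distribution with functions of $\xib$.

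\begin{lemma}\label{lem:member}
For all sufficiently large $T$, every $\rho_{\sigmab}^{(T)}$ satisfies Assumption~\ref{ass:source} with the given $R$ and with $\beta=3$.
\end{lemma}

\begin{proof}
Consider first the untruncated model. A Gaussian integral gives
\[
K(\PP_{\xib},\PP_{\xib'})
=\Big(1+\frac2d\Big)^{-d/2}\exp\Big(-\frac{a^2\|\xib-\xib'\|^2}{2(1+2/d)}\Big)
=\Big(1+\frac2d\Big)^{-d/2}\prod_{l=1}^d(1-p+p\,\xi_l\xi_l'),
\]
where $p=(1-e^{-x})/2$ and $x=2a^2/(1+2/d)$. Since $a^2\le x\le2a^2\le1$, we have $a^2/4\le p\le a^2\le1/d$. The parities $\prod_{l\in F}\xi_l$, for $F\subseteq[d]$, form an orthonormal eigenbasis of $L$ with eigenvalues
\[
s_F=(1+2/d)^{-d/2}\,p^{|F|}(1-p)^{d-|F|}.
\]
Consequently,
\begin{equation}\label{eq:eigen}
\sum_Fs_F^{1/b}\le(1+p^{1/b})^d\le(1+1/d)^d<3,
\qquad
s_{\{l\}}\ge\frac{a^2}{4e^2}>\frac{d^{-b}}{30}.
\end{equation}
After truncation, the kernel remains invariant under simultaneous sign changes of $\xib$ and $\xib'$, so the parities remain eigenfunctions. The finitely many eigenvalues converge to the $s_F$ as $T\to\infty$. For large $T$, they therefore still satisfy the strict outer inequalities in \eqref{eq:eigen}.

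Since $s/(s+\lambda)\le(s/\lambda)^{1/b}$, it follows that $\Nc(\lambda)\le3\lambda^{-1/b}$. Also $f_{\sigmab}=L^{c/2}g$ with
\[
\|g\|^2\le C_y^2\alpha^2d\,(30d^b)^c\le900C_y^2\epsilon^2\le R.\qedhere
\]
\end{proof}

\subsection{Information gained by adaptive queries}

Fix a procedure with budget $Q$ whose queries return $\omegab^\top\xb_{ij}$. Such queries can simulate those of Definition~\ref{def:budget}. Let $\Pi_{\sigmab}$ be the law of its transcript, consisting of the random seed, the responses and the answers, under the untruncated model $\rho_{\sigmab}$. Write $\sigmab^l$ for $\sigmab$ with coordinate $l$ flipped.

\begin{lemma}\label{lem:kl}
For every $\sigmab$,
\[
\frac1d\sum_{l=1}^d\KL(\Pi_{\sigmab}\,\|\,\Pi_{\sigmab^l})\le96\,\alpha^2\min\{n,\ a^2d\,nN,\ a^2Q\}.
\]
\end{lemma}

\begin{proof}
Given $(\xib_i,y_i)_{i\le n}$, the law of the transcript does not depend on $\sigmab$. Two laws on $\{\pm1\}$ whose means lie in $[-1/4,1/4]$ and differ by $2\alpha$ have $\chi^2$-divergence at most $5\alpha^2$. Data processing and $\KL\le\chi^2$ thus give $\KL(\Pi_{\sigmab}\|\Pi_{\sigmab^l})\le5n\alpha^2$.

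For the other two bounds, we first normalize the queries. By Gram--Schmidt and padding, we may assume that there are exactly $Q$ queries, and that each direction $\omegab_t$ is either zero or a unit vector orthogonal to all earlier directions used on the same instance. Then
\begin{equation}\label{eq:energy}
\sum_{t=1}^Q\|\omegab_t\|^2\le\min\{Q,nNd\}.
\end{equation}
Condition on the seed, on all $(\xib_i,y_i)$ and on the earlier answers. By induction on $t$, the components of the instance noises orthogonal to the queried directions remain independent isotropic Gaussians. A nonzero query to bag $i$ therefore returns a Gaussian variable with mean $a\,\omegab_t^\top\xib_i$ and variance $1/d$.

Fix $l$, and let $\mathcal G$ consist of the seed, the responses and all $\xi_{il'}$ with $l'\ne l$. Averaging over $\xi_{il}$ shows that $\mathcal G$ has the same law under $\sigmab$ and $\sigmab^l$. Given $\mathcal G$, the signs $\xi_{il}$ are independent across bags. With $s_i=y_i/C_y$ and $v_i=\alpha\sum_{l'\ne l}\sigma_{l'}\xi_{il'}$, the log-odds of $\xi_{il}=1$ under $\sigmab$ equal
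\[
\log\frac{1+s_iv_i+s_i\alpha\sigma_l}{1+s_iv_i-s_i\alpha\sigma_l}.
\]
The numerator and denominator are at least $3/4$, so this quantity is at most $8\alpha/3$ in absolute value. Under $\sigmab^l$ it changes sign.

Now condition also on the answers before time $t$. The queries are determined by $\mathcal G$ and the preceding answers. The likelihood of these answers is a product of Gaussian densities, each involving a single $\xi_{il}$ and none involving $\sigmab$. Hence the signs remain independent, and their log-odds receive the same increments under both hypotheses. Let $p$ and $p'$ be the two posterior probabilities that $\xi_{il}=1$, for the bag $i$ queried at time $t$. The logistic function is $1/4$-Lipschitz, so for every history
\[
|p-p'|\le\frac14\cdot\frac{16\alpha}{3}=\frac{4\alpha}{3}.
\]

Consider a nonzero query. Subtract the known part of the mean from its answer, and multiply by $\sqrt d$. The two conditional densities become $pg_++(1-p)g_-$ and $p'g_++(1-p')g_-$. Here $g_\pm$ are the unit-variance Gaussian densities with means $\pm\tau$, where $\tau=a\sqrt d\,\omega_{tl}$ and $\tau^2\le d^{1-b}\le1$. By convexity of $x\mapsto1/x$, their $\chi^2$-divergence is at most
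\[
(p-p')^2\int(g_+-g_-)^2\Big(\frac{p'}{g_+}+\frac{1-p'}{g_-}\Big)
=(p-p')^2(e^{4\tau^2}-1)
\le\frac{16\alpha^2}{9}\cdot54\tau^2=96\alpha^2\tau^2 .
\]
Zero queries contribute nothing. Data processing and the chain rule give
\[
\KL(\Pi_{\sigmab}\,\|\,\Pi_{\sigmab^l})\le96\,\alpha^2a^2d\;\E_{\sigmab}\sum_{t=1}^Q\omega_{tl}^2 .
\]
The expectation is under the same law for every $l$. Averaging over $l$ and applying \eqref{eq:energy} completes the proof.
\end{proof}

\subsection{Proofs of the lower bound and the no-loss result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d=\lceil2\lambda_*^{-1/b}\rceil$, so that $2\le d\le3\lambda_*^{-1/b}$. The bound in Lemma~\ref{lem:kl} equals
\[
96\epsilon^2\min\Big\{\frac{n}{d^{bc+1}},\ \frac{nN}{d^{bc+b}},\ \frac{Q}{d^{bc+b+1}}\Big\}.
\]
By the definition of $\lambda_*$, the minimum is at most one, so the bound is less than $1/2$. The Pinsker and Jensen inequalities give $d^{-1}\sum_l\TV(\Pi_{\sigmab},\Pi_{\sigmab^l})\le1/2$.

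Choose $T$ so large that Lemma~\ref{lem:member} applies and that, for each $\sigmab$, truncation changes the law of the full data set by at most $1/8$ in total variation. This choice does not depend on the procedure. The transcript laws $\Pi^{(T)}_{\sigmab}$ in the truncated model then satisfy
\[
\frac1d\sum_{l=1}^d\TV\big(\Pi^{(T)}_{\sigmab},\Pi^{(T)}_{\sigmab^l}\big)\le\frac34 .
\]

We finish with Assouad's argument. For the output $\widehat f$, let $\widehat\sigma_l\in\{\pm1\}$ be the sign of $\langle\widehat f,\xi_l\rangle$. The functions $\xi_l$ are orthonormal, so under $\rho_{\sigmab}^{(T)}$ Bessel's inequality gives
\[
\Ec(\widehat f)\ge C_y^2\alpha^2\,\#\{l:\widehat\sigma_l\ne\sigma_l\}.
\]
The error probabilities of $\widehat\sigma_l$ under $\sigmab$ and $\sigmab^l$ sum to at least $1-\TV(\Pi^{(T)}_{\sigmab},\Pi^{(T)}_{\sigmab^l})$. Averaging over $\sigmab$ yields
\[
\max_{\sigmab}\E\,\Ec(\widehat f)\ge\frac{C_y^2\alpha^2d}{8}=\frac{C_y^2\epsilon^2}{8}\,d^{-bc}\ge\frac{C_y^2\epsilon^2}{8\cdot3^{bc}}\,\lambda_*^c .
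\]
Finally, $\lambda_*^c$ is the largest of the three terms in the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noloss}]
The two stated conditions are together equivalent to $\lambda_*=O(\lambda_n)$. Theorem~\ref{thm:lower} shows that this is necessary. Conversely, the condition on $N_n$ implies \eqref{eq:range} for some $c_0>0$, because
\[
\lambda_*^{-\kappa}\le\lambda_*^{-(1-1/b)}\le\lambda_n^{-(1-1/b)}=n^{(b-1)/(bc+1)}.
\]
Theorem~\ref{thm:budget}, applied with budget $\min\{Q_n,\lceil n^{1+b/(bc+1)}\rceil\}$, then gives both the rate and the operation count.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arias-Castro et~al.(2013)]{arias2013}
E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Transactions on Information Theory}, 59, 2013.

\bibitem[Bach and Moulines(2013)]{bach2013}
F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In \emph{NIPS}, 2013.

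\bibitem[Bachoc et~al.(2025)]{bachoc2025}
F.~Bachoc, L.~B\'ethune, A.~Gonz\'alez-Sanz, and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335v3, 2025.

\bibitem[Caponnetto and De~Vito(2007)]{caponnetto2007}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7, 2007.

\bibitem[Carratino et~al.(2018)]{carratino2018}
L.~Carratino, A.~Rudi, and L.~Rosasco. Learning with SGD and random features. In \emph{NeurIPS}, 2018.

\bibitem[Cesa-Bianchi et~al.(2011a)]{cesa2011a}
N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir. Efficient learning with partially observed attributes. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Cesa-Bianchi et~al.(2011b)]{cesa2011b}
N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir. Online learning of noisy data. \emph{IEEE Transactions on Information Theory}, 57, 2011.

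\bibitem[Cesa-Bianchi et~al.(2015)]{cesa2015}
N.~Cesa-Bianchi, Y.~Mansour, and O.~Shamir. On the complexity of learning with kernels. In \emph{COLT}, 2015.

\bibitem[Chatalic et~al.(2022)]{chatalic2022}
A.~Chatalic, V.~Schellekens, F.~Houssiau, Y.-A. de~Montjoye, L.~Jacques, and R.~Gribonval. Compressive learning with privacy guarantees. \emph{Information and Inference}, 11, 2022.

\bibitem[Dieuleveut and Bach(2016)]{dieuleveut2016}
A.~Dieuleveut and F.~Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Annals of Statistics}, 44, 2016.

\bibitem[Fang et~al.(2020)]{fang2020}
Z.~Fang, Z.-C. Guo, and D.-X. Zhou. Optimal learning rates for distribution regression. \emph{Journal of Complexity}, 56, 2020.

\bibitem[Fernandez et~al.(2019)]{fernandez2019}
M.~Fernandez, D.~P. Woodruff, and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394, 2019.

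\bibitem[Hazan and Koren(2012)]{hazan2012}
E.~Hazan and T.~Koren. Linear regression with limited observation. In \emph{ICML}, 2012.

\bibitem[M\"ucke(2021)]{mucke2021}
N.~M\"ucke. Stochastic gradient descent meets distribution regression. In \emph{AISTATS}, 2021.

\bibitem[Rahimi and Recht(2007)]{rahimi2007}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem[Rudi and Rosasco(2017)]{rudi2017}
A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. In \emph{NIPS}, 2017.

\bibitem[Szab\'o et~al.(2016)]{szabo2016}
Z.~Szab\'o, B.~K. Sriperumbudur, B.~P\'oczos, and A.~Gretton. Learning theory for distribution regression. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

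\bibitem[Wang(2026)]{wang2026}
C.~Wang. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333, 2026.

\bibitem[Wang et~al.(2026)]{wld2026}
Y.~Wang, X.~Liu, and Y.~Ding. Scalable and adaptive distribution regression via random features. arXiv:2610.24892, 2026.

\bibitem[Yan and Yao(2026)]{yan2026}
S.~Yan and F.~Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.

\end{thebibliography}

\end{document}
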